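# The Turning Point: A Short Convergence Proof for Gradient Descent with Large Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonmonotone equality line searches allow gradient descent (GD) to take step sizes with no a priori upper bound. Galli, Fox, Bartolomaeus, Schmidt and Rauhut (2026) proved that the gradients still tend to zero for every lower bounded $C^1$ function with a compact initial level set. We give a direct, self-contained proof in three short steps, including the termination of the line search. The proof examines a single point on each search ray, the classical Curry–Altman point, which always lies inside the level set. It needs no auxiliary lemma, no subsequence and no case distinction on the step sizes. It also gives a stronger statement: uniform continuity of the gradient on the level set can replace compactness, and the number of iterations with a large gradient has an explicit bound.

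## 1. Introduction

Line searches go back at least to Armijo (1966), and their nonmonotone variants (Grippo et al., 1986; Zhang & Hager, 2004) tolerate occasional increases of the objective. Galli et al. (2026) combine the rule of Zhang and Hager with extrapolation in order to train neural networks at the edge of stability. Their main theorem (Theorem 2.9 there) guarantees that the gradient vanishes in the limit, with no Lipschitz assumption.

Their proof rests on three preparatory lemmas. It then separates subsequences according to whether the step sizes tend to infinity, to a positive number or to zero. In the last case it applies the mean value theorem to a rejected trial step. The resulting point need not lie in the level set, which therefore has to be enlarged. Much of this work is spent on locating that point, which suggests the following question.

*Q: Is there a point on the search ray that carries the same information and lies in the level set automatically?*

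There is: the first point at which the function tested by the line search stops decreasing. We use it as follows.

- We prove the convergence theorem at full strength (Theorem 2.2). One observation about this point gives the termination of the search, a lower bound on the step size and the gradient estimate that forces convergence.
- The same lines weaken the compactness assumption and bound the number of iterations with a large gradient. They also cover Polyak initial step sizes and, with a weaker conclusion, arbitrary level sets (Corollaries 2.3 and 2.4).
- We show that the averaging of the reference value, which our proof uses, cannot be replaced by the max rule (Proposition 2.5).

## 2. Turning Points and How to Use Them

Throughout, $f\in C^1(\mathbb R^n)$ is bounded below by $f^*$, and $c,\delta,\xi\in(0,1)$ are fixed. We write
$$g_k:=\nabla f(w_k),\qquad w_{k+1}=w_k-\eta_kg_k,\qquad \mathcal L_0:=\{w: f(w)\le f(w_0)\}.$$
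If $g_k=0$, the method stops and we regard the sequence as constant from then on.

Given a reference value $R_k$, a step size $\eta>0$ is *accepted* if
$$\varphi_k(\eta):=f(w_k-\eta g_k)+c\,\eta\|g_k\|^2\le R_k,\tag{1}$$
and *rejected* otherwise. The *equality line search* (Appendix A) shrinks or enlarges a positive trial value by factors of $\delta$. It returns an $\eta_k$ such that $\eta_k$ is accepted and $\eta_k/\delta$ is rejected.

The reference values are those of Zhang and Hager. In the indexing of Galli et al., $R_0=f(w_0)$, $Q_0=1$, $Q_{k+1}=\xi Q_k+1$ and $R_k=(\xi Q_kR_{k-1}+f(w_k))/Q_{k+1}$. The map $q\mapsto\xi q+1$ sends $[0,\frac1{1-\xi}]$ into $[1,\frac1{1-\xi}]$. With $\theta_k:=1/Q_{k+2}$, the rule therefore reads
$$R_{k+1}=(1-\theta_k)R_k+\theta_kf(w_{k+1}),\qquad \theta_k\in[1-\xi,1].\tag{2}$$
We use nothing else about the weights, so the monotone search ($\theta_k=1$) is covered as well.

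**Definition 2.1 (Turning Point).** Let $t_k$ be the smallest positive zero of $\varphi_k'$. The *turning point* of iteration $k$ is $z_k:=w_k-t_kg_k$.

The number $t_k$ is the step length of Curry (1944) and Altman (1966). Its existence is checked in the proof, and the algorithm never computes it.

**Theorem 2.2 (Convergence).** *Let $f\in C^1(\mathbb R^n)$ be bounded below. Suppose that $\mathcal L_0$ is compact or, more generally, that $\nabla f$ is uniformly continuous on $\mathcal L_0$. Then, in GD with the equality line search and the reference values (2), every line search terminates and*
$$\lim_{k\to\infty}\|\nabla f(w_k)\|=0.$$

The compact case is the theorem of Galli et al. The idea is that $\varphi_k$ can turn only after the gradient has changed by at least $(1-c)\|g_k\|$. If $\|g_k\|\ge\varepsilon$, this requires travelling a fixed distance inside $\mathcal L_0$. The line search covers at least a fraction $\delta$ of that distance, so $R_k$ drops by a fixed amount, and this can happen only finitely often.

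The proof makes the count explicit. Given $\varepsilon>0$, choose $\rho>0$ such that
$$x,y\in\mathcal L_0,\ \ \|x-y\|<\rho\quad\Longrightarrow\quad\|\nabla f(x)-\nabla f(y)\|<(1-c)\varepsilon.\tag{3}$$
Then
$$\#\{k:\|g_k\|\ge\varepsilon\}\le\frac{f(w_0)-f^*}{(1-\xi)\,c\,\delta\,\varepsilon\rho}.\tag{4}$$
For example, if $\nabla f$ is Hölder continuous on $\mathcal L_0$ with exponent $\nu\in(0,1]$ and constant $M>0$, one may take $\rho=((1-c)\varepsilon/M)^{1/\nu}$. The count is then $O(\varepsilon^{-1-1/\nu})$.

With no assumption on the level set, any positive stopping tolerance is still reached.

**Corollary 2.3 (Arbitrary Level Sets).** *For every lower bounded $f\in C^1(\mathbb R^n)$, the method of Theorem 2.2 is well defined and $\liminf_{k\to\infty}\|g_k\|=0$.*

All proofs are in Appendix B.

### 2.1 Other Line Searches

Galli et al. also study pure backtracking from the Polyak step size $\eta_{k,0}=(f(w_k)-f^*)/(c_p\|g_k\|^2)$, where $c_p>0$. The turning point controls this initial value too.

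**Corollary 2.4 (Polyak Initial Step Size).** *Theorem 2.2 and the bound (4) hold for backtracking from the Polyak step size, with $\min\{\delta,c/c_p\}$ in place of $\delta$ in (4).*

In contrast, the average (2) cannot be exchanged for the maximum of recent function values used by Grippo et al. (1986).

**Proposition 2.5 (Failure of the Max Rule).** *Let $f(x)=\frac12x^2+\frac12\max\{x-1,0\}^2$, which is strongly convex and has a Lipschitz derivative. Run GD with the equality line search, with $c\le\frac14$, $\delta=\frac12$, $\eta_{0,0}=1$, $R_0=f(w_0)$ and $R_k=\max\{f(w_k),f(w_{k-1})\}$ for $k\ge1$. For a suitable $w_0$, we have $f'(w_k)>1$ for every even $k$.*

## 3. Related Works

The tools we use are classical. The decrease of the reference value (Step 2 of our proof) is due to Zhang & Hager (2004), and the form (2) appears in De Marchi (2023). The turning point is due to Curry (1944) for $c=0$ and to Altman (1966) in general. Ortega & Rheinboldt (1970, Section 14.2) analyze monotone methods built on that step when the gradient is uniformly continuous. Our inequality (6) is the standard estimate of that theory and of Wolfe (1969). Counting the iterations with a large gradient is also standard; Grapiglia & Sachs (2019) do so for nonmonotone searches with Lipschitz gradients. Our contribution is to observe that the Curry–Altman point alone replaces the whole analysis of the equality line search.

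The only proof of the theorem that we know in print is that of Galli et al. (2026, Appendices B.1 and B.5), who derive it from Grippo & Sciandrone (2023) and Zhang & Hager (2004). De Marchi (2023) and Olikier & Waldspurger (2024) prove stationarity of accumulation points for averaged rules and $C^1$ objectives. Their settings are more general, but their step sizes are bounded above.

A shorter proof than the published one can be assembled by combining the Zhang–Hager decrease with the textbook argument for Armijo's rule (Bertsekas, 1999, Proposition 1.2.1). This is the simplest competitor we know, so we include it in the comparison.

| | Galli et al. | Textbook argument, adapted | This note |
|---|---|---|---|
| Termination | separate lemma | separate argument | same observation as the step size bound |
| Comparison point | on a rejected segment | on a rejected segment | turning point |
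| Locating that point | show $\eta_kg_k\to0$, enlarge $\mathcal L_0$ | extract convergent iterates, show $\eta_k\to0$ | it lies in $\mathcal L_0$ |
| Final step | three kinds of subsequences | contradiction along a subsequence | direct count |

Alternatively, one can first bound the Armijo step away from zero on compact sets without stationary points, as in Truong & Nguyen (2018, Lemma 3.1). Those authors also study a monotone two-way search with capped step sizes. Our proof needs no such lemma.

## 4. Conclusion

The convergence of GD with nonmonotone equality line searches follows from comparing each step with the first turning point on its ray. The gain is a shorter argument with a weaker hypothesis and an explicit count, obtained with classical tools. The argument has two limitations: it uses exact gradients, and it does not show that the iterates themselves converge. Proposition 2.5 also shows that reference values more permissive than (2) can require a further safeguard when the search extrapolates.

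## A. Algorithms

The following restates Algorithms 2 and 4 of Galli et al. (2026) with stopping tolerance zero.

**Algorithm 1 (GD with an Equality Line Search).** Given $w_0$ and $\eta_{0,0}>0$, set $R_0=f(w_0)$. For $k=0,1,\dots$, as long as $g_k\neq0$:

1. Set $\eta=\eta_{k,0}$.
2. If $\eta$ is rejected, multiply it by $\delta$ until it is accepted. Otherwise, replace $\eta$ by $\eta/\delta$ for as long as $\eta/\delta$ is accepted.
3. Set $\eta_k=\eta$, $w_{k+1}=w_k-\eta_kg_k$ and $\eta_{k+1,0}=\eta_k$, and compute $R_{k+1}$ from (2).

The Polyak variant starts each search from the value in Section 2.1 and never enlarges $\eta$.

## B. Mathematical Details and Proofs

Section B.1 contains the entire proof of the main theorem. Sections B.2 and B.3 treat the supplementary statements.

### B.1 Proof of Theorem 2.2

We maintain by induction that $f(w_k)\le R_k\le f(w_0)$, which holds for $k=0$. Assume this at iteration $k$, with $g_k\ne0$.

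**Step 1: the turning point.** We have $\varphi_k'(0)=-(1-c)\|g_k\|^2<0$, while $\varphi_k(\eta)\ge f^*+c\eta\|g_k\|^2\to\infty$ as $\eta\to\infty$. So the continuous function $\varphi_k'$ has a smallest positive zero $t_k$, and on $[0,t_k]$ the function $\varphi_k$ decreases from $\varphi_k(0)=f(w_k)\le R_k$. Thus every $\eta\le t_k$ is accepted and every sufficiently large $\eta$ is rejected. The search therefore terminates and, since $\eta_k/\delta$ is rejected,
$$\eta_k\ge\delta t_k.\tag{5}$$
For $z_k=w_k-t_kg_k$ we have $f(z_k)\le\varphi_k(t_k)\le f(w_k)\le f(w_0)$, so both $w_k$ and $z_k$ lie in $\mathcal L_0$. The equation $\varphi_k'(t_k)=0$ reads $(g_k-\nabla f(z_k))^Tg_k=(1-c)\|g_k\|^2$, so Cauchy–Schwarz gives
$$\|\nabla f(w_k)-\nabla f(z_k)\|\ge(1-c)\|g_k\|.\tag{6}$$

**Step 2: the reference value.** By (2), (1) and (5),
$$R_k-R_{k+1}=\theta_k\big(R_k-f(w_{k+1})\big)\ge(1-\xi)c\,\eta_k\|g_k\|^2\ge(1-\xi)c\,\delta\,\|g_k\|\,\|w_k-z_k\|.\tag{7}$$
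Since $R_{k+1}$ is an average of $R_k$ and the smaller number $f(w_{k+1})$, we get $f(w_{k+1})\le R_{k+1}\le R_k\le f(w_0)$. This closes the induction.

**Step 3: counting.** Fix $\varepsilon>0$. The gradient is uniformly continuous on $\mathcal L_0$ (automatically so if $\mathcal L_0$ is compact), so some $\rho>0$ satisfies (3). Whenever $\|g_k\|\ge\varepsilon$, (6) and (3) give $\|w_k-z_k\|\ge\rho$, and then (7) gives
$$R_k-R_{k+1}\ge(1-\xi)c\,\delta\,\varepsilon\rho.$$
The sequence $R_k$ starts at $f(w_0)$, never increases and is bounded below by $f^*$. This proves (4). As $\varepsilon$ was arbitrary, $\|g_k\|\to0$. ∎

### B.2 Proofs of Corollaries 2.3 and 2.4

*Proof of Corollary 2.3.* Steps 1 and 2 use no assumption on $\mathcal L_0$, so the method is well defined and (5)–(7) hold. Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. For those $k$, the first inequality in (7) gives
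$$(1-\xi)c\,\varepsilon\,\|w_{k+1}-w_k\|\le R_k-R_{k+1}.$$
Hence $\sum_k\|w_{k+1}-w_k\|<\infty$, and $w_k$ converges to some $w^*$. By (5), $\|z_k-w_k\|\le\|w_{k+1}-w_k\|/\delta$, so $z_k\to w^*$ as well. Continuity of $\nabla f$ at $w^*$ and (6) now give $g_k\to0$, a contradiction. ∎

*Proof of Corollary 2.4.* As in Step 1, $f^*+c\,t_k\|g_k\|^2\le\varphi_k(t_k)\le f(w_k)$, so $\eta_{k,0}\ge(c/c_p)t_k$. Backtracking terminates because every $\eta\le t_k$ is accepted. Either $\eta_k=\eta_{k,0}$, or $\eta_k/\delta$ was rejected. In both cases $\eta_k\ge\min\{\delta,c/c_p\}\,t_k$. The rest of Section B.1 applies with this inequality in place of (5). ∎

### B.3 Proof of Proposition 2.5

For $j\ge2$, let
$$\alpha_j:=\sum_{i\ge j}\ \prod_{l=j}^{i}\frac1{2^l-1}.$$
Termwise comparison gives $\alpha_2\le\sum_{m\ge1}3^{-m}=\frac12$ and $0<\alpha_{j+1}\le\alpha_j/2$. Moreover, $(2^j-1)\alpha_j=1+\alpha_{j+1}$, and so $2^j\alpha_j\le2$. Put
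$$r_j:=f(1+\alpha_j)=\tfrac12+\alpha_j+\alpha_j^2,\qquad\text{so that}\qquad r_j-r_{j+1}\ge\alpha_j/2.$$

Take $w_0=1+\alpha_2$. We show by induction that the iterates are
$$1+\alpha_2,\ -\alpha_2,\ 1+\alpha_3,\ -\alpha_3,\ \dots$$
with step sizes $1,2^2,1,2^3,\dots$. Since $f(-\alpha_i)\le\frac18$ for all $i$, the reference value along this sequence equals $r_j$ at both $1+\alpha_j$ and $-\alpha_j$.

*At $w_k=1+\alpha_j$.* The derivative is $1+2\alpha_j$, and the search starts from a power of two that is at least $1$. Every $\eta\ge2$ leads to a point $x\le-1-3\alpha_j$, where $f(x)\ge\frac12(1+3\alpha_j)^2>r_j$, so it is rejected. The step size $1$ leads to $-\alpha_j$. It is accepted because
$$\varphi_k(1)\le\tfrac12\alpha_j^2+\tfrac14(1+2\alpha_j)^2=r_j+\tfrac12\alpha_j^2-\tfrac14\le r_j.$$

*At $w_k=-\alpha_j$.* The search starts from $1$, and $\varphi_k(\eta)=f((\eta-1)\alpha_j)+c\eta\alpha_j^2$ is increasing for $\eta\ge1$. We have
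$$\varphi_k(2^j)=r_{j+1}+c\,2^j\alpha_j^2\le r_{j+1}+\alpha_j/2\le r_j,$$
so $1,2,\dots,2^j$ are all accepted. The step size $2^{j+1}$ leads to a point beyond $2$, where $f>r_j$, so it is rejected. Hence $\eta_k=2^j$ and $w_{k+1}=(2^j-1)\alpha_j=1+\alpha_{j+1}$.

This completes the induction. At every even $k$, the derivative is $1+2\alpha_j>1$ for the corresponding $j$. ∎
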